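\documentclass[12pt,oneside,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\X{\mathbf{X}}
\newcommand\Y{\mathbf{Y}}
\newcommand\Z{\mathbf{Z}}
\newcommand\V{\mathbf{V}}
\newcommand\UU{\mathbf{U}}
\newcommand\A{\mathbf{A}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\z{\mathbf{z}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand{\indep}{\perp\!\!\!\perp}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Generalized Front-Door Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu and Robeva gave two graphical conditions under which the front-door functional equals the causal effect, covering graphs that Pearl's criterion rejects. Their proof passes to a latent projection, splits the mediators into two classes, and applies do-calculus six times. We give a short proof that needs none of these steps. We fix the noise terms of the treatments and their ancestors, which makes the treatments constant and hence unconfounded. Each condition is then used once, and the formula follows by averaging over the noise.
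\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When treatments $\X$ and outcomes $\Y$ have unobserved common causes, the effect of $\X$ on $\Y$ can sometimes be recovered from a set of observed mediators $\Z$ by the front-door formula
\begin{equation}
P(\y\mid\operatorname{do}(\X=\x^*))=\sum_\z P(\z\mid\x^*)\sum_\x P(\y\mid\x,\z)P(\x). \tag{$*$}\label{eq:fd}
\end{equation}
Pearl \cite{Pearl95} established \eqref{eq:fd} under three assumptions on the causal graph:
\begin{enumerate}
\item[(1)] Every directed path from $\X$ to $\Y$ meets $\Z$.
\item[(2)] Every back-door path from $\X$ to $\Z$ is blocked.
\item[(3)] Every back-door path from $\Z$ to $\Y$ is blocked given $\X$.
\end{enumerate}
Wu and Robeva \cite{WR} showed that one can do without (3) by strengthening (1). The purpose of this paper is to give a simpler proof of their result.

\begin{theorem}[Main Theorem; {\cite[Theorem 1.1]{WR}}]\label{thm:main}
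Formula \eqref{eq:fd} holds for disjoint sets $\X,\Y,\Z$ of observed variables whenever the observed distribution is positive and the causal graph has the following two properties:
\begin{enumerate}
\item[(i)] Every back-door path from $\X$ to $\Z$ is blocked.
\item[(ii)] Every proper front-door path from $\X$ to $\Y$ is blocked given $\Z$.
\end{enumerate}
\end{theorem}

The proof in \cite{WR} is a derivation in do-calculus. Freni, Henckel and Weichwald \cite{FHW} and van der Zander, Mohammadi and Li\'skiewicz \cite{ZML} independently recast (i) and (ii) as two slightly weaker separation statements. The theorem is proved in that form, and for general densities, in \cite[Theorem 3.5]{FHW}, by an argument that its authors describe as following \cite{WR}. It is the basis of their necessary and sufficient criterion for \eqref{eq:fd}.

Our proof writes the causal model as a mixture of models on the same graph, in each of which $\X$ is constant. In such a model, observing $\X$ is the same as setting it. Condition (i) makes the effect of $\X$ on $\Z$ the same in all components of the mixture. Condition (ii) makes the law of $\Y$ given $\Z$, within one component, the same for all settings of $\X$. Averaging over the components yields \eqref{eq:fd}.

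Section~\ref{sec:prelim} fixes notation and recalls two standard tools. Section~\ref{sec:main} states the results in the form we prove them and compares the argument with earlier ones. Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:dens} extends it to continuous variables.

\section{Preliminaries}\label{sec:prelim}

\subsection{Foundations}

\subsubsection{Notation and Standing Assumptions}
Let $G$ be a finite directed acyclic graph (DAG) with observed nodes $\V$ and latent nodes $\UU$, and let $\X,\Y,\Z\subset\V$ be disjoint. We write $Pa(\cdot)$ for parents and $An(\cdot)$ for ancestors, counting each node among its own ancestors. Deleting the edges into $\X$ gives the graph $G_{\overline\X}$, and deleting the edges out of $\X$ gives $G_{\underline\X}$.

As in \cite{WR}, variables are discrete, except where we discuss Theorem~\ref{thm:dens}. Of the positivity assumption we use only that $P(\x,\z)>0$ for all $\x,\z$. The auxiliary models built in the proof need not be positive.

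\subsubsection{Paths}
A path is \emph{back-door} if its first edge points into its first node, and \emph{front-door} otherwise. A path starting in $\X$ is \emph{proper} if it never returns to $\X$. An interior node is a \emph{collider} if both of its edges on the path point into it. A path is \emph{open given} a set $\mathbf S$ if its colliders lie in $An(\mathbf S)$ and its other interior nodes lie outside $\mathbf S$; otherwise it is \emph{blocked given} $\mathbf S$. When no set is named, $\mathbf S$ is empty. The \emph{d-separation} $(\X\indep\Y\mid\mathbf S)_H$ means that, in the DAG $H$, all paths from $\X$ to $\Y$ are blocked given $\mathbf S$.

\subsubsection{Causal Models and Interventions}
A \emph{model} on $G$ assigns to each node $W$, observed or latent, a conditional distribution $P(w\mid pa(W))$. The product of these is the joint distribution $P$. The distribution $P_\x=P(\,\cdot\mid\operatorname{do}(\X=\x))$ is obtained by replacing the factors of the nodes in $\X$ by point masses at $\x$.

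\subsection{Technical Background and Tools}

\subsubsection{Structural Equations}
Every model can be generated by equations
\begin{equation}\label{eq:sem}
W=f_W(Pa(W),\eps_W),\qquad W\in\V\sqcup\UU,
\end{equation}
whose \emph{noise terms} $\eps_W$ are independent and uniform on $[0,1)$. To see this, cut $[0,1)$ into intervals of lengths $P(w\mid pa(W))$, and let $f_W$ return the value $w$ whose interval contains $\eps_W$. Solving \eqref{eq:sem} in a topological order produces $P$. Solving it with the equations for $\X$ replaced by $\X=\x$ produces $P_\x$. Thus \eqref{eq:sem} is no additional assumption. Conversely, any measurable functions $f_W$ define a model on $G$, even if they ignore some of their arguments.

\subsubsection{The Markov Property}
The only result we quote in proving Theorem~\ref{thm:main} is the soundness of d-separation. It requires neither positivity nor discreteness.

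\begin{theorem}[Global Markov Property; \cite{LDLL}, {\cite[Sections 1.2 and 1.4]{Pearl09}}]\label{thm:markov}
If $(\X\indep\Y\mid\Z)_H$, then $\X$ and $\Y$ are conditionally independent given $\Z$ in every model on the DAG $H$.
\end{theorem}

\section{Main results}\label{sec:main}

We prove Theorem~\ref{thm:main} under the weaker hypotheses used in \cite{FHW,ZML}, since this takes no extra work.

\begin{theorem}[Main Theorem, separation form]\label{thm:sep}
Assume that
\begin{enumerate}
\item[(i$'$)] $(\X\indep\Z)_{G_{\underline\X}}$,
\item[(ii$'$)] $(\X\indep\Y\mid\Z)_{G_{\overline\X}}$.
\end{enumerate}
Then, for all $\x^*,\y,\z$,
\[
P_{\x^*}(\y,\z)=P(\z\mid\x^*)\sum_\x P(\y\mid\x,\z)P(\x).
\]
\end{theorem}

The same argument recovers the density version \cite[Theorem 3.5]{FHW} on standard Borel spaces, such as $\mathbb R^d$.

\begin{theorem}[Densities]\label{thm:dens}
Let the variables of a model on $G$ take values in standard Borel spaces. Suppose that $(\X,\Y,\Z)$ has a positive density $p$ with respect to a product $d\x\,d\y\,d\z$ of $\sigma$-finite measures. If \textup{(i$'$)} and \textup{(ii$'$)} hold, then for almost every $\x^*$ the law of $\Y$ under $P_{\x^*}$ has density
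\[
\int p(\z\mid\x^*)\int p(\y\mid\x,\z)\,p(\x)\,d\x\,d\z .
\]
\end{theorem}

The following graph, taken from \cite[Example 3.4]{FHW}, illustrates the method.

\begin{example}\label{ex}
Let $\Z=\{Z_1,Z_2\}$, with $U_1$ and $U_2$ latent.
\[
\begin{tikzcd}[row sep=small]
 & U_1 \arrow[dl,dashed] \arrow[drr,dashed,bend left=12] & & \\
X \arrow[r] & Z_1 \arrow[r] & Z_2 \arrow[r] & Y \\
 & & U_2 \arrow[u,dashed] \arrow[ur,dashed] &
\end{tikzcd}
\]
Conditions (i) and (ii) hold, while the path $Z_2\leftarrow U_2\to Y$ violates (3). Fixing $\eps_{U_1}$ and $\eps_X$ makes $X$ constant and gives $U_1$ a fixed value $u_1$. If we now set $X=x$, the law of $\Z$ does not involve the fixed noise. The law of $Y$ given $\Z$ is
\[
\sum_{u_2}P(u_2\mid z_1,z_2)\,P(y\mid z_2,u_1,u_2),
\]
which does not involve $x$. These two invariances are Steps 2 and 3 of the proof. The confounding between $Z_2$ and $Y$ is left in place.
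\end{example}

\subsection{Discussion and Implications}

Under Pearl's conditions, the inner sum of \eqref{eq:fd} is the causal effect of $\Z$ on $\Y$. In Example~\ref{ex} this is no longer so in general. Wu and Robeva deal with this by projecting $G$ onto $\X\sqcup\Y\sqcup\Z$, intervening on the mediators that are children of $\X$ in the projection, and conditioning on the others. Their derivation has six do-calculus steps, each with its own separation statement to verify \cite[Section 4]{WR}. We never intervene on a mediator, so the projection and the partition are unnecessary. Once the hypotheses are in separation form, what remains is one argument about directed paths and one application of Theorem~\ref{thm:markov}, to the separation (ii$'$) exactly as it is assumed. In particular, no graphical argument has to combine the two hypotheses.

The ingredients have precedents. Pearl's computation for the four-node front-door graph \cite[Section 3.2]{Pearl95} conditions on the latent confounder, and the noise that we fix plays the part of that confounder in an arbitrary graph. Viewing a mechanism as a mixture of deterministic ones is the response-function idea of Balke and Pearl \cite{BP}. The weights $P(\z\mid\x^*)/P(\z\mid\x)$ behind our last step are familiar from estimation of the front-door functional \cite{FSMT}. Bartels \cite{Bartels} also avoids interventions on mediators: for the classical graph and a longitudinal variant, he reads the required independences from a single-world intervention graph. Our contribution is the observation that fixing the noise of $An(\X)$ keeps the model on the graph $G$, so that the hypotheses apply to it directly and no further separation has to be derived.

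\section{Proof of Theorems \ref{thm:main} and \ref{thm:sep}}\label{sec:proof}

\begin{proof}
\textbf{Step 0: Passing to the separation form.}
An open path from $\X$ to $\Z$ in $G_{\underline\X}$ is an open back-door path in $G$, so (i) implies (i$'$). If a path from $\X$ to $\Y$ is open given $\Z$ in $G_{\overline\X}$, then its part from its last node in $\X$ onward is a proper front-door path, open given $\Z$ in $G$. So (ii) implies (ii$'$). It therefore suffices to prove Theorem~\ref{thm:sep} and sum over $\z$.

\medskip
\noindent\textbf{Step 1: Fixing the noise.}
Let $\A=An(\X)$ in $G$. For each $e\in[0,1)^{\A}$, substitute $e$ for $(\eps_W)_{W\in\A}$ in \eqref{eq:sem}. This defines a model $P^e$ on $G$. Since the noise terms are independent,
\begin{equation}\label{eq:mix}
P=\int P^e\,de,\qquad P_\x=\int P^e_\x\,de .
\end{equation}
The set $\A$ contains the parents of its members, so in $P^e$ every variable in $\A$ is constant. Let $\x_e$ be the value of $\X$. Setting $\X$ to the value it already has changes nothing, so $P^e=P^e_{\x_e}$. Hence
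\begin{equation}\label{eq:const}
P^e(\x,\y,\z)=\one\{\x=\x_e\}\,P^e_\x(\y,\z).
\end{equation}

\medskip
\noindent\textbf{Step 2: Using (i$'$).}
No directed path that avoids $\X$ leads from $\A$ to $\Z$, even one of length zero. Otherwise, let $W$ be the last node of such a path in $\A$, and take a shortest directed path from $W$ to $\X$. The latter stays in $\A$, so the two paths out of $W$ share only $W$. They form a path
\[
X\leftarrow\cdots\leftarrow W\to\cdots\to Z\qquad(\text{possibly } W=Z)
\]
with no collider and no edge out of $\X$, contradicting (i$'$).

Under $\operatorname{do}(\X=\x)$, the value of $\Z$ is therefore computed from $\x$ and the noise terms outside $\A$, so $P^e_\x(\z)=P_\x(\z)$ for every $e$. Summing \eqref{eq:const} over $\y$ and integrating over $e$ now gives $P(\x,\z)=P(\x)P_\x(\z)$. Thus
\begin{equation}\label{eq:z}
P^e_\x(\z)=P(\z\mid\x)>0\qquad\text{for all } e,\x,\z.
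\end{equation}

\medskip
\noindent\textbf{Step 3: Using (ii$'$).}
Fix $e$ and $\x^*$. In $P^e$, replace the equation of each $X\in\X$ by an independent fair coin toss between its value in $\x^*$ and its value in $\x_e$. The result is a model $Q$ on $G_{\overline\X}$. Conditioning $Q$ on $\X=\x^*$ gives $P^e_{\x^*}$, and conditioning it on $\X=\x_e$ gives $P^e_{\x_e}$. By (ii$'$) and Theorem~\ref{thm:markov}, $\X$ and $\Y$ are independent given $\Z$ under $Q$. Hence
\begin{equation}\label{eq:y}
P^e_{\x^*}(\y\mid\z)=Q(\y\mid\z)=P^e_{\x_e}(\y\mid\z),
\end{equation}
where the conditional probabilities are defined by virtue of \eqref{eq:z}.

\medskip
\noindent\textbf{Step 4: Averaging.}
Write out \eqref{eq:y} with the denominators given by \eqref{eq:z}, and then apply \eqref{eq:const}:
\[
\frac{P^e_{\x^*}(\y,\z)}{P(\z\mid\x^*)}
=\frac{P^e_{\x_e}(\y,\z)}{P(\z\mid\x_e)}
=\sum_\x\frac{P^e(\x,\y,\z)}{P(\z\mid\x)} .
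\]
In the first and last expressions only the numerators depend on $e$. Integrating by \eqref{eq:mix}, we obtain
\[
\frac{P_{\x^*}(\y,\z)}{P(\z\mid\x^*)}
=\sum_\x\frac{P(\x,\y,\z)}{P(\z\mid\x)}
=\sum_\x P(\y\mid\x,\z)P(\x).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:dens}}\label{sec:dens}

\begin{proof}
Conditional distributions on standard Borel spaces also have the representation \eqref{eq:sem} \cite[Lemma 3.22]{Kallenberg}. As in Step 1, we obtain \eqref{eq:mix} and $P^e=P^e_{\x_e}$.

As in Step 2, the law $K_\x$ of $\Z$ under $P^e_\x$ does not depend on $e$. For measurable sets $C$ and $D$ it follows that
\[
P(\X\in C,\ \Z\in D)=\int\one\{\x_e\in C\}\,K_{\x_e}(D)\,de=\int_C K_\x(D)\,p(\x)\,d\x .
\]
So $K$ is a conditional distribution of $\Z$ given $\X$. Such distributions are almost everywhere unique. Hence there is a measurable set $S$ with null complement such that, for $\x\in S$, we have $p(\x)<\infty$ and $K_\x$ has density $p(\z\mid\x)$.

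Fix $\x^*\in S$. Almost every $e$ satisfies $\x_e\in S$. For such an $e$, form $Q$ as in Step 3, and let $q(d\y\mid\z)$ be a conditional distribution of $\Y$ given $\Z$ under $Q$. Both $\x^*$ and $\x_e$ have positive probability under $Q$, so Theorem~\ref{thm:markov} gives
\[
P^e_\x(d\y,d\z)=q(d\y\mid\z)\,p(\z\mid\x)\,d\z\qquad\text{for }\x\in\{\x^*,\x_e\}.
\]
Now $P^e=P^e_{\x_e}$, and $0<p(\z\mid\x_e)<\infty$ for almost every $\z$. Therefore, for every measurable $B$,
\[
P^e_{\x^*}(\Y\in B)=\int\one\{\y\in B\}\,\frac{p(\z\mid\x^*)}{p(\z\mid\x)}\,P^e(d\x,d\y,d\z).
\]
The integrand is nonnegative and does not depend on $e$, so by \eqref{eq:mix} the same identity holds with $P$ in place of $P^e$. Since $p(\x,\y,\z)/p(\z\mid\x)=p(\y\mid\x,\z)\,p(\x)$ almost everywhere, this is the assertion.
\end{proof}

\section{Concluding Remarks and Further Questions}\label{sec:concl}

The proof gives each hypothesis a separate role. Condition (ii) yields a reweighting identity in every model where the treatments are constant. Condition (i) ensures that the weights are common to all components of the mixture, so that the identity survives averaging.

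We have dealt only with sufficiency. The complete criterion of \cite{FHW} first discards mediators whose removal leaves the functional unchanged and then checks (i$'$) and (ii$'$), so our argument also applies at that last stage. The equivalent non-iterative criterion \cite[Definition 4.7]{FHW} is proved sufficient there by way of this reduction. It would be interesting to know whether fixing a suitable set of noise terms proves it directly.

\end{document}
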